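# On satisfying expectations of intelligent agents: satisfiability in multi-agent public observation logic is Tower-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public observation logic (POL) describes how knowledge changes when public observations are matched against regular expectations. Epistemic protocol logic (EPL) adds operators that replace the expectations. We prove that, with at least two agents, satisfiability is TOWER-complete for both logics. For every $d\ge1$, it is $(d+1)$-EXPTIME-complete on formulas whose knowledge operators have alternation depth at most $d$. This settles an open question on EPL, and refutes a 2EXPTIME upper bound recently claimed for POL. The finite model property claimed along with that bound also fails, so satisfiability over finite models is a separate problem. We show that it obeys the same lower bounds. At alternation depth one, which includes the single-agent case, it is 2EXPTIME-complete, with a tight triply exponential bound on the number of worlds. Its decidability at larger depths remains open.

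## 1 Introduction

A designer often has requirements on what agents know and expect before she has any model of the system. Here are two such requirements.

- A drone keeps flying rounds over a field. After each round, its operator should consider it possible that this round was the last.
- Two operators watch the drone. The second should know that, whenever she learns that the drone is searching for water, the first has learned it too.

Both can be written in *public observation logic* (POL) [1]. There, each possible world carries a regular expression of expected observations, and an observation deletes the worlds that did not expect it. *Epistemic protocol logic* (EPL), also from [1], can in addition install new expectations. Asking whether requirements are consistent, or whether they imply a further property, amounts to asking whether a formula is satisfiable.

Chakraborty, Ghosh, Ghosh and Schwarzentruber [2] proved that POL model checking is PSPACE-complete, and left the satisfiability of POL and EPL open. They later treated the star-free fragment [3]. Ghosh, Ghosh and Schwarzentruber [4] then announced that satisfiable POL formulas have models with exponentially many worlds, and that satisfiability is 2EXPTIME-complete.

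Neither announcement holds. The first requirement above has only infinite models. Nesting the knowledge of different agents, as in the second, costs one exponential per alternation. Figure 1 gives our results, which hold for both logics.

| Alternation depth | Satisfiability | Finite satisfiability |
|---|---|---|
| at most 1 (includes one agent) | 2EXPTIME-complete (Th. 1) | 2EXPTIME-complete (Th. 4) |
| at most $d$, for fixed $d\ge2$ | $(d+1)$-EXPTIME-complete (Th. 1) | $(d+1)$-EXPTIME-hard (Th. 1) |
| unbounded | TOWER-complete (Th. 2) | TOWER-hard (Th. 2) |

*Figure 1: Results for POL and EPL. The last two rows assume at least two agents, and we have no upper bound for finite satisfiability in those rows.*

The hierarchy has the shape that Halpern and Vardi [5] found for knowledge and time with perfect recall, and we build on their methods. For finite models we use a different tool, the population games of Bertrand et al. [8].

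**Outline.** Section 2 defines the logics. Section 3 states the results and the ideas behind them, and Section 4 applies them to specifications. Section 5 discusses related work and Section 6 concludes. Full proofs are in the appendix.

## 2 Background and Preliminaries

### 2.1 Observations and models

An *observation* is a word over a finite set $\Sigma$ of actions. An *observation expression* $\pi$ is a regular expression over $\Sigma$, with language $\mathcal L(\pi)$.

**Definition 1 (Model).** An *epistemic expectation model* $\mathcal M=\langle S,\sim,V,Exp\rangle$ has a nonempty set $S$ of worlds, an equivalence relation $\sim_i$ for each agent $i$, and a valuation $V$. Each world $s$ has an observation expression $Exp(s)$ with nonempty language. The model is *finite* if $S$ is.

Let $L_s$ be the set of prefixes of words in $\mathcal L(Exp(s))$. The world $s$ *survives* $w$ if $w\in L_s$.

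**Definition 2 (Update).** The model $\mathcal M|_w$ is the restriction of $\mathcal M$ to the worlds that survive $w$. In it, $s$ expects the words $u$ with $wu\in\mathcal L(Exp(s))$.

### 2.2 Public observation logic (POL)

**Definition 3 (Syntax and truth).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid\langle\pi\rangle\varphi .$$
Letters and connectives have their usual meaning, and:

- $\mathcal M,s\models K_i\varphi$ iff $\mathcal M,t\models\varphi$ for all $t\sim_i s$;
- $\mathcal M,s\models\langle\pi\rangle\varphi$ iff $\mathcal M|_w,s\models\varphi$ for some $w\in\mathcal L(\pi)\cap L_s$.

The dual operators are $\hat K_i$ and $[\pi]$. We say that $\varphi$ *holds at* $(s,w)$ if $w\in L_s$ and $\mathcal M|_w,s\models\varphi$.

### 2.3 Epistemic protocol logic (EPL)

A *protocol* $\eta$ is an observation expression that may also contain Boolean tests. For a valuation $v$, the expression $\eta^v$ replaces each test by $\varepsilon$ if $v$ satisfies it, and by $\emptyset$ otherwise. A *protocol model* $\mathcal A$ is a finite set with an equivalence relation for each agent and a protocol $\eta_t$ for each element $t$.

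**Definition 4 (Protocol update).** The worlds of $\mathcal M\otimes\mathcal A$ are the pairs $(s,t)$ with $\mathcal L(\eta_t^{V(s)})\ne\emptyset$. Such a pair has valuation $V(s)$ and expectation $\eta_t^{V(s)}$. Two pairs are indistinguishable when both components are.

EPL extends POL with formulas $[!\mathcal A_e]\varphi$, where $e$ is an element of $\mathcal A$. This formula holds at $s$ iff $(s,e)$ is not a world of $\mathcal M\otimes\mathcal A$ or $\varphi$ holds there. The length of a formula includes its protocol models.

**Definition 5 (Alternation depth).** List the agents of the knowledge operators along a branch of the syntax tree of $\varphi$, and merge adjacent repetitions. The greatest length of such a list is $ad(\varphi)$. The fragments $\mathrm{POL}_d$ and $\mathrm{EPL}_d$ consist of the formulas with $ad(\varphi)\le d$.

For example, $K_1[a^*]K_1p$ has depth 1 and $K_1[a^*]K_2p$ has depth 2.

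**Satisfiability.** Given $\varphi$, is there a pointed model with $\mathcal M,s\models\varphi$? *Finite satisfiability* asks for a finite one.

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(\mathrm{poly}(n))$. The class TOWER is time $\exp_{e(n)}(1)$ for elementary functions $e$, and its hardness is under elementary reductions [15].

## 3 Complexity results

Our main result determines every level of the alternation hierarchy.

**Theorem 1.** *For every $d\ge1$, satisfiability of $\mathrm{POL}_d$ and of $\mathrm{EPL}_d$ is $(d+1)$-EXPTIME-complete. The upper bound allows any number of agents and actions. The lower bound uses three actions and two agents (one agent if $d=1$), and it also holds for finite satisfiability.*

**Theorem 2.** *With at least two agents and three actions, satisfiability of POL and of EPL is TOWER-complete, and finite satisfiability is TOWER-hard.*

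By the time hierarchy theorem, satisfiability of $\mathrm{POL}_2$ is already outside 2EXPTIME. So the upper bound of [4] fails unconditionally.

**Satisfiability at depth $d$ is in $(d+1)$-EXPTIME:** We describe the situation after an observation by a *type*. This is a tree of height $d$ that records the formulas true at a world, at its neighbours, at their neighbours, and so on. Deleted worlds stay in the tree, since their neighbours may still matter.

A *demand* is a formula $\langle\pi\rangle\psi$ located at some node of a type. To *trace* it is to follow that node through successive types until $\psi$ is reached. Appendix A defines these notions and proves Algorithm 1 correct.

> **Algorithm 1.** Input: $\varphi$ with $ad(\varphi)\le d$.
> 1. Let $X$ be the set of all types for $\varphi$.
> 2. While possible, delete from $X$ a type that has no $a$-successor in $X$ for some action $a$, or that has a demand which cannot be traced within $X$.
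> 3. Accept iff some type in $X$ has $\varphi$ at its root.

The main work is to turn the remaining types into a model in which every world has a *regular* expectation. The model itself may be infinite.

**Satisfiability at depth $d$ is $(d+1)$-EXPTIME-hard:** Valuations never change in POL, but a formula such as $\langle\#0\rangle\top$ acts as a bit that varies with the observations. With such bits a world can serve as a ruler, marking off intervals of a fixed length $N$. An agent who considers rulers of all phases possible can compare moments at distance $N$. This lets another world run an $N$-bit counter, and so become a ruler of length $N2^N$. Each round of the construction uses one alternation (Appendix B).

**Finite models:** The first requirement of the introduction is the following formula.

**Proposition 3.** *The formula $[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$ is satisfiable but has no finite model.*

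*Proof.* Take indistinguishable worlds $s,t_0,t_1,\dots$ with $Exp(s)=a^*$ and $Exp(t_k)=a^k$. The formula holds at $s$. Conversely, for each $k$, any model has a world that survives $a^k$ but not $a^{k+1}$, and these worlds are distinct. ∎

This refutes Theorem 7 of [4]. The filtration used there merges worlds that agree on the closure of the formula before any observation. In the example it merges infinitely many $t_k$, although each is needed at a different moment.

**Theorem 4.** *Finite satisfiability of $\mathrm{POL}_1$ and of $\mathrm{EPL}_1$ is 2EXPTIME-complete. A finitely satisfiable formula of length $n$ in these fragments has a model with at most $\exp_3(\mathrm{poly}(n))$ worlds.*

The proof (Appendix C) treats worlds as tokens moving between sets of formulas. Finitely many tokens cannot flow forever into a region that they never leave. This turns out to be the only new obstruction, and a parity game detects it.

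The bound on the number of worlds is tight up to the polynomial, by the case $d=1$ of our last result.

**Theorem 5.** *For every $d\ge1$ there are finitely satisfiable $\mathrm{POL}_d$ formulas, of length polynomial in $n$, all of whose models have at least $\exp_{d+2}(n)$ worlds.*

## 4 Application

Consider a farming drone like that of [2], watched by agents 1 and 2. Let $D$ be the sum of its four possible moves. We now have only requirements, and no model.

**Example 1 (finding a model, depth 1).** Agent 1 should not know after two moves that the drone seeks water. She should know that, if it does, she can always still find out:
$$[DD]\neg K_1\mathit{water}\;\wedge\;K_1\big(\mathit{water}\to[D^*]\langle D^*\rangle K_1\mathit{water}\big).$$
For requirements of this depth, Theorem 4 decides whether a finite model exists, and its proof constructs one. That model can then be passed to the model checker of [2].

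**Example 2 (entailment, depth 2).** The second requirement of the introduction is
$$\psi=K_2[D^*](K_2\mathit{water}\to K_1\mathit{water}).$$
Assumptions $\chi$ of depth at most 2 guarantee $\psi$ after a protocol update iff $\chi\wedge\neg[!\mathcal A_e]\psi$ is unsatisfiable. By Theorem 1, such questions can be decided in 3EXPTIME. Protocol updates do not raise the level.

These results also limit what a search for countermodels can establish. The negation of the formula in Proposition 3 holds in all finite models without being valid. Even for validity over finite models with one agent, Theorem 5 shows that a search through doubly exponentially many worlds is incomplete.

## 5 Related work

**Dynamic epistemic reasoning.** POL and EPL come from [1]. The closest earlier results are the NEXPTIME-completeness of star-free POL [3] and the claims of [4]. Our results agree with the 2EXPTIME lower bound of [4]. They recover its upper bound at depth one, by a different algorithm.

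**Epistemic temporal reasoning.** Halpern and Vardi [5] showed that knowledge and time with perfect recall is non-elementary, with a tower whose height grows with the alternation depth. Our rulers follow their use of Stockmeyer's yardsticks [13], and our addresses are the indices of [6]. Products of dynamic logic with multi-agent epistemic logics are studied through quasimodels in [7], which has related decidability and non-elementarity results. We also use elimination of types [10] and gluing of finite fragments [11]. What has to be added here is the treatment of regular expectations, deleted worlds and protocol updates.

**Finite populations.** Finite domains for linear-time first-order logics are treated in [17]. For the branching observations of POL we adapt three ideas from Bertrand et al. [8]: the capacity condition, even splitting of tokens, and tracking lists. We combine them with the breakpoint construction [12], and include proofs of the versions we need. Hazard, Idir and Kuperberg [9] apply the techniques of [8] to a related covering problem for automata.

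## 6 Conclusion

Satisfiability of multi-agent POL and EPL is decidable and TOWER-complete, and each alternation of agents costs exactly one exponential. Finite satisfiability is a different problem, which we have settled at depth one.

We do not know whether finite satisfiability is decidable at depth two or more. There, each token carries its own finite population of neighbours. It must then satisfy a parity condition of its own, and our way of splitting tokens need not preserve such conditions.

# Appendix

## A Satisfiability at depth $d$ is in $(d+1)$-EXPTIME

Fix an $\mathrm{EPL}_d$ formula $\varphi$ of length $n$, with $1\le d\le n$. We keep only the agents, actions and letters of $\varphi$, adding one action if there is none. Restricting a model to these does not change the truth of $\varphi$. Below, poly denotes a polynomial in $n$ that does not depend on $d$.

### A.1 Addresses and types

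For each expression $\pi$ in a modality of $\varphi$, fix an NFA without $\varepsilon$-moves and with $O(|\pi|)$ states. For a state $q$, write $\langle q\rangle$ for the modality whose language is accepted from $q$. We identify $\langle\pi\rangle$ with the modality of the initial state. The *closure* $Cl$ consists of:

- the letters of $\varphi$, and the subformulas of $\varphi$ that are not in the scope of a protocol update;
- for each such subformula $\langle\pi\rangle\psi$, each state $q$ of $\pi$ and each action $a$, the formulas $\langle q\rangle\psi$ and $\bigcirc_a\langle q\rangle\psi$.

Here $\bigcirc_a$ has the meaning of $\langle a\rangle$. The closure has polynomial size.

An *address* is a sequence $\sigma=j_1\dots j_m$ of at most $d$ agents in which consecutive agents differ. A formula $\psi$ is *admissible* at $\sigma$ if $ad(K_{j_1}\cdots K_{j_m}\psi)\le d$. Let $Cl_\sigma$ be the admissible part of $Cl$. Then $Cl_\varepsilon=Cl$ and $Cl_{\sigma j}\subseteq Cl_\sigma$.

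A *layered set* is a prefix-closed set of sequences $z_0j_1z_1\dots j_mz_m$ with a common first entry $z_0$, where $j_1\dots j_m$ is an address, called the address of the sequence. Suppose that $y$ has address $\sigma$ and that $\sigma j$ is an address. The *$j$-cell* with *head* $y$ consists of $y$ and its *$j$-children* $yjz$. Distinct $j$-cells are disjoint. We let $\sim_j$ be the equivalence whose classes are the $j$-cells and the remaining singletons. The definitions give:

$(\ast)$ If $K_j\chi$ is admissible at $x$, then $x$ lies in a $j$-cell, and $K_j\chi$ and $\chi$ are admissible at every member of that cell.

Call a model *addressed* if its worlds carry addresses such that, whenever $K_j\chi$ is admissible at $x$, the formula $\chi$ is admissible at all $y\sim_jx$. By $(\ast)$, this holds for any model on a subset of a layered set. A map $f$ from an addressed model to another model is *faithful* if:

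- it preserves valuations;
- it sends the $j$-class of $x$ onto the $j$-class of $f(x)$ whenever $K_j\top$ is admissible at $x$.

**Lemma 6.** *If $f$ is faithful, then $x$ and $f(x)$ agree on every formula $[!\mathcal A_e]\psi$ admissible at $x$.*

*Proof.* First assume also that $L_x=L_{f(x)}$ for all $x$. We show agreement on all admissible formulas, by induction on the formula and for all such maps at once. The Boolean and knowledge cases are immediate. For $\langle\pi\rangle$, note that $f$ restricts to such a map between the updates by any word.

For $[!\mathcal A_e]$, give $(x,t)$ the address of $x$. The existence and the expectation of $(x,t)$ depend only on $t$ and the valuation of $x$. Hence $(x,t)\mapsto(f(x),t)$ is faithful and preserves expectations, and the induction hypothesis applies. This last step does not use the extra assumption, so it proves the lemma. ∎

**Types.** We define $\sigma$-types by downward induction on $|\sigma|$. A *$\sigma$-type* $\tau$ consists of:

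- a *label* $H$, which is either a subset of $Cl_\sigma$ (a *live* label) or the symbol $\dagger$;
- a set $\tau_j$ of $\sigma j$-types for each agent $j$ such that $\sigma j$ is an address.

It must satisfy the following conditions.

- **(T1)** A live label $H$ respects $\top$, $\neg$ and $\wedge$. For $\langle q\rangle\psi\in Cl_\sigma$, we have $\langle q\rangle\psi\in H$ iff either $q$ is final and $\psi\in H$, or $\bigcirc_a\langle q'\rangle\psi\in H$ for some transition $q\xrightarrow{a}q'$.
- **(T2)** Let $\mathcal H$ be the set of live labels of members of $\tau_j$. If $H$ is live, then $H\cap Cl_{\sigma j}\in\mathcal H$. For $K_j\chi\in Cl_{\sigma j}$ and $H'\in\mathcal H$, we have $K_j\chi\in H'$ iff $\chi$ belongs to all members of $\mathcal H$.

A *chain* of $\tau$ is a sequence $\tau^0j_1\tau^1\dots j_m\tau^m$ with $m\ge0$, $\tau^0=\tau$ and $\tau^l\in(\tau^{l-1})_{j_l}$. Its label is that of $\tau^m$.

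The chains of an $\varepsilon$-type form a layered set. Let $\mathcal N(\tau)$ be the model on the live chains, with valuations read from the labels and with arbitrary expectations. We impose one more condition, on $\varepsilon$-types only.

- **(T3)** For each live chain $c$ with address $\sigma$ and each $[!\mathcal A_e]\psi\in Cl_\sigma$, this formula is in the label of $c$ iff it holds at $c$ in $\mathcal N(\tau)$.

The types in Algorithm 1 are the $\varepsilon$-types.

**Successors.** For $\sigma$-types with labels $H$ and $H'$, write $\tau\xrightarrow{a}\tau'$ if:

- **(S1)** If $H=\dagger$ then $H'=\dagger$. If both are live, they contain the same letters. If $H$ is live and $\bigcirc_a\chi\in Cl_\sigma$, then $\bigcirc_a\chi\in H$ iff $H'$ is live and contains $\chi$.
- **(S2)** For each $j$, every member of $\tau_j$ has an $a$-successor in $\tau'_j$, and every member of $\tau'_j$ has an $a$-predecessor in $\tau_j$.

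**Demands.** A *demand* of $\tau$ is a pair $(c,\langle q\rangle\psi)$, where $c$ is a chain of $\tau$ whose label contains $\langle q\rangle\psi$. It is *met* if $q$ is final and the label contains $\psi$. It is a *root demand* if $c=\tau$.

Along $\tau\xrightarrow{a}\tau'$, the demand may *step* to a demand $(c',\langle q'\rangle\psi)$ of $\tau'$. This requires that $q\xrightarrow{a}q'$, that $c$ and $c'$ list the same agents, and that their corresponding types are related by $\xrightarrow{a}$. A demand is *traced* along a path of types if some sequence of steps along that path, possibly empty, ends in a met demand.

Conditions (T1), (S1) and (S2) give the following persistence property.

**(P)** For every unmet demand of $\tau$ there is an action $a$ such that the demand can step along *every* $\tau\xrightarrow{a}\tau'$.

### A.2 From quasimodels to models

A map on $\Sigma^*$ is *regular* if a deterministic finite automaton with output computes it. A *$\sigma$-run* is a regular map $r$ from $\Sigma^*$ to $\sigma$-types such that:

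- $r(w)\xrightarrow{a}r(wa)$ for all $w$ and $a$;
- every root demand of $r(w)$ is traced along the path from $r(w)$ to $r(wu)$, for some $u$.

The run is *deep* if all demands are traced in this way.

A *quasimodel* is a layered set whose entries are runs. An element $x$ with address $\sigma$ ends in a $\sigma$-run $r_x$. We require that the label of the root run at $\varepsilon$ contains $\varphi$, and that for every $j$-cell with head $y$ and every $w$,
$$r_y(w)_j=\{r_x(w): x\text{ is a }j\text{-child of }y\}.\tag{1}$$

**Lemma 7.** *From a quasimodel one obtains a model of $\varphi$ whose worlds are elements of the quasimodel.*

*Proof.* Write $H_x(w)$ for the label of $r_x(w)$. The worlds are the elements $x$ with $H_x(\varepsilon)$ live. The relations come from the cells, and the valuation of $x$ comes from $H_x(\varepsilon)$. The set $L_x=\{w:H_x(w)\ne\dagger\}$ is nonempty, regular and prefix-closed. Let $Exp(x)$ be an expression for it.

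We claim that if $x$ has address $\sigma$, $w\in L_x$ and $\psi\in Cl_\sigma$, then $\psi$ holds at $(x,w)$ iff $\psi\in H_x(w)$. We use induction on $\psi$. Letters and connectives are covered by (S1) and (T1).

*Case $K_j\chi$.* By $(\ast)$, $x$ lies in a $j$-cell. Let its head $y$ have address $\sigma'$. Take the labels at $w$ of the members of the cell that survive $w$, and intersect them with $Cl_{\sigma'j}$. By (1) and the first clause of (T2), the results form exactly the set $\mathcal H$ for $r_y(w)$. The second clause of (T2) and the induction hypothesis give the claim.

*Case $\langle q\rangle\chi$.* If the formula is in $H_x(w)$, a trace of the root demand gives a witnessing word. Conversely, if it holds, then induction on the length of a witness, using (T1) and (S1), puts it in $H_x(w)$. The claim for $\bigcirc_a\langle q\rangle\chi$ then follows from (S1).

*Case $[!\mathcal A_e]\chi$.* Send $r_0j_1r_1\dots j_mr_m$ to the chain $r_0(w)j_1r_1(w)\dots j_mr_m(w)$. By (1), this is a faithful map from the model updated by $w$ to $\mathcal N(r_0(w))$. Apply Lemma 6 and (T3). ∎

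### A.3 Correctness of Algorithm 1

Given a model $\mathcal M$, define $tp_\sigma(s,w)$ as follows. Its label is $\dagger$ if $w\notin L_s$, and otherwise the set of formulas of $Cl_\sigma$ that hold at $(s,w)$. Its $j$-component is $\{tp_{\sigma j}(t,w):t\sim_js\}$.

**Lemma 8.** *Each $tp_\sigma(s,w)$ is a $\sigma$-type, and $tp_\sigma(s,w)\xrightarrow{a}tp_\sigma(s,wa)$. If $\mathcal M,s\models\varphi$, then Algorithm 1 accepts.*

*Proof.* Conditions (T1), (T2), (S1) and (S2) follow directly from the semantics.

For (T3), let $\mathcal U$ be the layered set of sequences $s_0j_1s_1\dots j_ms_m$ with $s_0=s$ and $s_{l-1}\sim_{j_l}s_l$. Each sequence takes the valuation and expectation of its last world. There are two faithful maps from $\mathcal U|_w$:

- the map to $\mathcal M|_w$ that takes the last world;
- the map onto $\mathcal N(tp_\varepsilon(s,w))$ that replaces each $s_l$ by its type at $w$.

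Applying Lemma 6 to both gives (T3).

The chain of any demand of $tp_\varepsilon(s,w)$ comes from a sequence in $\mathcal U$. The formula of the demand holds at $(s_m,w)$, so it has a witnessing word $u$ and an accepting NFA run on $u$. The types of the same worlds along $u$ trace the demand. Hence no type $tp_\varepsilon(s,w)$ is ever deleted. ∎

For the converse, we must choose one successor for each action while tracing all demands.

**Lemma 9.** *Let $X$ be a finite graph with $\Sigma$-labelled edges whose vertices carry $\sigma$-types, so that $a$-edges respect $\xrightarrow{a}$. Suppose that every vertex has an outgoing $a$-edge for every $a$, and that each of its demands is traced along some path from it. Then every finite path of $X$ extends to a regular map $\Sigma^*\to X$ that follows the edges and whose types form a deep run.*

*Proof.* A *fragment* is a finite tree labelled by vertices in accordance with the edges, in which each node has either one child per action or no children. Any finite path can be completed to a fragment.

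For each vertex $x$ we build a fragment $F_x$, of height at least one, in which all demands of the root $x$ are traced. Start with any fragment of height one and treat the demands in turn. By (P), a demand can be stepped down the current fragment until it is met or reaches a leaf. If it reaches a leaf, attach there a path that traces the resulting demand, and add the missing siblings. This does not disturb earlier traces.

Now start from a fragment containing the given path. Replace every leaf labelled $x$ by $F_x$, and repeat forever. The resulting map is regular, since the subtree at a node depends only on its position in one of finitely many fragments. By (P), any demand at any node is met within its fragment or reaches a leaf. That leaf is the root of the next fragment, where the demand is traced. ∎

**Lemma 10.** *If Algorithm 1 accepts, there is a quasimodel.*

*Proof.* Apply Lemma 9 to the remaining types. This gives a deep $\varepsilon$-run whose first label contains $\varphi$.

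Now let $r$ be a deep $\sigma$-run and let $\tau\in r(w)_j$. We find a deep $\sigma j$-run $r'$ such that $r'(w)=\tau$ and $r'(u)\in r(u)_j$ for all $u$. Taking one such child for each $j$, $w$ and $\tau$, level by level, then gives a quasimodel.

Take an automaton computing $r$ in which all states are reachable, and write $r[k]$ for its output in state $k$. Form a graph on the pairs $(k,\tau')$ with $\tau'\in r[k]_j$, where the pair carries the type $\tau'$. There is an $a$-edge from $(k,\tau')$ to $(k',\tau'')$ if the automaton moves from $k$ to $k'$ on $a$ and $\tau'\xrightarrow{a}\tau''$.

By (S2), each vertex has an outgoing $a$-edge for every $a$. A demand of $\tau'$ becomes a demand of $r[k]$ when $r[k]$ is put in front of its chain. That demand is traced along $r$, and dropping the first entries of the chains gives a trace in the graph.

Finally, let $k_w$ be the state reached on $w$. Going backwards from $(k_w,\tau)$ by (S2), we obtain a path labelled $w$ that starts above the initial state. Lemma 9 extends this path to the required run. ∎

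### A.4 Running time

Let $T_k$ bound the number of candidate types for an address of length $d-k$. We may take
$$T_0=2^{|Cl|}+1,\qquad T_{k+1}=(2^{|Cl|}+1)\,2^{nT_k}.$$
Thus $T_k\le\exp_{k+1}(\mathrm{poly})$. There are at most $\exp_{d+1}(\mathrm{poly})$ candidate $\varepsilon$-types, and each has at most $E=\exp_d(\mathrm{poly})$ chains.

To check (T3), evaluate the formula recursively on $\mathcal N(\tau)$. Every model met along the way has at most $n^nE$ worlds. After the first protocol update, each expectation is given by an NFA with $O(n)$ states and a set of current states. So a modality $\langle\pi\rangle$ can be evaluated by searching through at most $2^{O(n^{n+1}E)}$ updated models. The recursion has depth at most $n$, and the check takes time $\exp_{d+1}(\mathrm{poly})$.

Tracing is reachability in the graph of demands. So the rest of the algorithm is polynomial in the number of types and demands.

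Together with Lemmas 7, 8 and 10, this proves the upper bound of Theorem 1. Since $d\le n$ and the polynomials do not depend on $d$, it also proves the upper bound of Theorem 2.

## B Satisfiability at depth $d$ is $(d+1)$-EXPTIME-hard

### B.1 Rulers

Let $\Sigma=\{0,1,\#\}$, and call the words over $\{0,1\}$ *times*. Put
$$\mathsf X\psi=[0+1]\psi,\qquad \mathsf G\psi=[(0+1)^*]\psi,\qquad \mathit{Live}=\mathsf G(\langle0\rangle\top\wedge\langle1\rangle\top).$$

A *flag* is a formula $\langle\#^j0\rangle\top$ with $j\ge1$. Given finitely many regular sets $F_j$ of times, consider the expectation
$$\{0,1\}^*\cup\bigcup_jF_j\,\#^j0 .$$
It satisfies $\mathit{Live}$ and makes the $j$-th flag true exactly on $F_j$. So we can specify a world by giving its flags as regular sets. Below, $g,g',\ell_0,\ell_1,\dots$ are propositional letters, and all other named bits are distinct flags.

Let $i_k$ be agent 1 for even $k$ and agent 2 for odd $k$. Put $\Box_k\psi=K_{i_k}(\ell_k\to\psi)$, with dual $\Diamond_k$. Fix $n\ge1$ and let
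$$N_0=2^n,\qquad N_{k+1}=N_k2^{N_k}.$$
Then $N_k\ge\exp_{k+1}(n)$.

A flag is *$N$-spaced* at a world if, whenever it holds at time $w$ and $0<|u|\le N$, it holds at time $wu$ iff $|u|=N$. We construct formulas $R_k$ with $ad(R_k)=k$ and two properties.

- **(R1)** A world satisfying $R_k$ survives all times, and the flag $m$ is $N_k$-spaced at it.
- **(R2)** For each *phase* $t<N_k$, the formula $R_k$ has a finite model in which $m$ holds at the root exactly at the times of length $\equiv t\pmod{N_k}$. The root satisfies $\ell_k$ and no other $\ell_l$. It is alone in its $i_k$-class. Enlarging this class, or changing $g$ or the flags $z$ introduced below at the root, does not affect $R_k$.

Given $R_k$, define
$$\mathit{Clock}_k=\mathit{Live}\wedge\Box_kR_k\wedge\mathsf G\Diamond_km\wedge\Diamond_kg\wedge\mathsf G\big((b\to\Box_k(g\to m))\wedge(\neg b\to\Box_k(g\to\neg m))\big).$$
For Boolean combinations $\alpha,\beta$ of flags, define
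$$\mathit{Later}_k(\alpha,\beta)=\mathsf G\big((\alpha\to\Box_k(m\to\mathsf Xz))\wedge\Box_k(z\wedge\neg m\to\mathsf Xz)\wedge(\Diamond_k(z\wedge m)\to\beta)\big),$$
with a fresh flag $z$ for each instance. Consider the following condition on a world:
$$\text{if }\alpha\text{ holds at time }w,\text{ then }\beta\text{ holds at every time }wu\text{ with }|u|=N_k.\tag{2}$$

**Lemma 11.** *Assume (R1) and (R2) for $k$.*

*(a) If $s$ satisfies $\mathit{Clock}_k$, then $b$ is $N_k$-spaced at $s$. If $s$ also satisfies $\mathit{Later}_k(\alpha,\beta)$, then (2) holds at $s$.*

*(b) Let $s$ be a world with regular flags that survives all times and falsifies $\ell_k$. Suppose that $b$ holds exactly at the lengths $\equiv t_0\pmod{N_k}$, and that (2) holds for finitely many given pairs. Then $s$ is the root of a finite model of $\mathit{Clock}_k$ and the corresponding formulas $\mathit{Later}_k$, in which $s$ is alone in its $i_{k+1}$-class.*

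*Proof.* (a) Every $i_k$-neighbour of $s$ that satisfies $\ell_k$ satisfies $R_k$, and so survives all times. One of them satisfies $g$, and its flag $m$ coincides with the flag $b$ of $s$. Hence $b$ is $N_k$-spaced.

Suppose $\alpha$ holds at time $w$. Some such neighbour has $m$ at time $w$. It then has $z$ at all times $wu$ with $0<|u|\le N_k$, and it has $m$ again when $|u|=N_k$. The last conjunct gives $\beta$ at those times.

(b) Take one model from (R2) for each phase. Put their roots, together with $s$, in one $i_k$-class. Among these roots, let $g$ hold only at that of phase $t_0$.

At each of these roots, let $z$ hold at exactly the times $wu$ such that $0<|u|\le N_k$, the root has $m$ at $w$, and $s$ has $\alpha$ at $w$. This set is regular. The clock and the first two conjuncts of $\mathit{Later}_k$ hold by construction, and the third holds by (2). ∎

The formula $R_0$ is the conjunction of $\mathit{Live}$ with the statement that $n$ flags form a binary counter. The counter increases modulo $2^n$ at each step, and $m$ holds exactly when it is zero. This takes polynomial length and no knowledge operator.

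The formula $R_{k+1}$ is the conjunction of
$$\mathit{Clock}_k,\qquad \mathit{Later}_k(c\oplus e,\;c),\qquad \mathit{Later}_k(\neg(c\oplus e),\;\neg c),$$
where $\oplus$ is exclusive or, and of the following five formulas, each under $\mathsf G$:
$$b\to e,\qquad e\wedge c\to\mathsf X(e\wedge(b\to m)),\qquad\neg(e\wedge c)\to\mathsf X(\neg m\wedge(e\to b)),$$
$$m\to b\wedge o,\qquad o\to\neg c\wedge\mathsf X(\neg b\to o).$$
Since $R_k$ occurs once in $R_{k+1}$, the length of $R_k$ is polynomial in $n+k$.

**Lemma 12.** *Properties (R1) and (R2) hold for all $k$.*

*Proof.* They are clear for $k=0$. Assume them for $k$.

For (R1), suppose $m$ holds at time $w$. Then so does $b$. By Lemma 11(a), $b$ cuts every branch from $w$ into blocks of length $N_k$. Read the values of $c$ in a block as a number, least significant bit first.

The flag $o$ makes the first block zero. In each block, $e$ holds at a position iff $c$ holds at all earlier positions of the block. So $e$ is the carry bit, and the two $\mathit{Later}$ formulas make each block the successor of the previous one modulo $2^{N_k}$. After $w$, the flag $m$ holds exactly at the start of a block that follows a block of ones. This first happens at distance $N_k2^{N_k}$.

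For (R2), let the root run this counter periodically, as a function of $|w|-t$ modulo $N_{k+1}$, with $o$ true in the zero block. Apply Lemma 11(b). At the root, $R_{k+1}$ consults only the $i_k$-class, and it reads $g$ and the flags $z$ only at worlds satisfying $\ell_k$. This gives the last claim of (R2). ∎

### B.2 Encoding alternating computations

The class $(d+1)$-EXPTIME equals alternating space $\exp_d(\mathrm{poly})$ [14]. Take a one-tape alternating machine with such a space bound, all of whose computations halt. We may assume that in each step the universal player picks a bit $h$ and then the existential player picks a bit $h'$. Halting configurations repeat forever. An input $x$ is then accepted iff the existential player can avoid the rejecting state.

Choose $n$ polynomial in $|x|$ so that $N=N_{d-1}$ exceeds both the space bound plus two and $|x|+2$. Write configurations as words of length $N$ over an alphabet $\Gamma$. The first and last cells are blank and are never visited. The new content of a cell is a function $\Delta(\gamma_1,\gamma_2,\gamma_3,h,h')$ of its left neighbour, its own content, its right neighbour and the two bits.

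We use flags $\mathit{left}_\gamma$, $\mathit{mid}_\gamma$ and $\mathit{right}_\gamma$ for $\gamma\in\Gamma$, and flags $h,h',v$. Let $\Phi$ be the conjunction of the following.

1. $\mathit{Clock}_{d-1}\wedge b$.
2. Under $\mathsf G$: exactly one flag of each of the three kinds holds, and $\mathit{mid}_\gamma\to\mathsf X\mathit{left}_\gamma$ and $\mathit{right}_\gamma\to\mathsf X\mathit{mid}_\gamma$ for all $\gamma$.
3. Under $\mathsf G$: the formula $[0](b\to\neg h)\wedge[1](b\to h)$, and $f\to\mathsf X(\neg b\to f)$ for each $f\in\{h,\neg h,h',\neg h'\}$.
4. $\mathit{left}_{\mathrm{blank}}$, and $\mathsf X^t\mathit{mid}_\gamma$ for each $t<|x|+2$, where $\gamma$ is the symbol at position $t$ of the initial configuration. Also $\mathsf X^{|x|+2}v$ and $\mathsf G(v\to\mathit{mid}_{\mathrm{blank}}\wedge\mathsf X(\neg b\to v))$.
5. For every triple of symbols, $\mathit{Later}_{d-1}(\mathit{left}_{\gamma_1}\wedge\mathit{mid}_{\gamma_2}\wedge\mathit{right}_{\gamma_3},\ \beta)$. Here $\beta$ says that $\mathit{mid}_{\Delta(\gamma_1,\gamma_2,\gamma_3,h,h')}$ holds for the current values of $h$ and $h'$.
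6. $\mathsf G\neg\mathit{mid}_\gamma$ for every $\gamma$ that contains the rejecting state.

The formula $\Phi$ has alternation depth $d$ and length polynomial in $n+d$. For $d=1$ it mentions only one agent.

**Lemma 13.** *If $\Phi$ is satisfiable, then $x$ is accepted. If $x$ is accepted, then $\Phi$ has a finite model.*

*Proof.* Suppose $\Phi$ holds at a world. By item 1, $b$ cuts every branch into blocks of length $N$. By item 3, $h$ and $h'$ are constant in each block, and $h$ equals the action that led into the block. By item 4, the flags $\mathit{mid}$ spell the initial configuration in the first block.

By items 2 and 5 and Lemma 11(a), each later block spells the successor of the previous one under its bits $h,h'$. The windows that cross a block boundary cause no error, since the boundary cells stay blank.

Given universal choices $h_1,h_2,\dots$, follow the branch $0^{N-1}h_1\,0^{N-1}h_2\cdots$ and read the existential answers from $h'$. Each answer depends only on the universal choices made so far. By item 6, this strategy avoids rejection.

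Conversely, fix a winning existential strategy that depends only on the current configuration and the universal bit. Set the flags of one world according to the description above. They are regular, because a finite automaton can store the current configuration, the position in it and the two bits, and whether the block is the first. They satisfy items 2, 3, 4 and 6, and condition (2) for the pairs in item 5. Lemma 11(b) gives a finite model. ∎

This proves the lower bounds of Theorem 1, for both kinds of satisfiability.

For Theorem 2, a problem in TOWER is decided in space $\exp_{e(|x|)}(1)$ for some elementary $e$. Take $d=n=e(|x|)+|x|+2$. The same construction is then an elementary reduction.

### B.3 Proof of Theorem 5

Take two new flags $f,f'$ and the conjunction of
$$R_d\wedge m\wedge f,\qquad \mathsf G\big(f\to\hat K_1(g'\wedge f')\wedge\mathsf X(\neg m\to f)\big),$$
$$K_1\Big(g'\to\mathsf G\big((f'\to[0]\neg f'\vee[1]\neg f')\wedge(\neg f'\to\mathsf X\neg f')\big)\Big).$$

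By (R1), $f$ holds at all times of length $N_d-1$. At each of them, some neighbour satisfying $g'$ has $f'$. By the last conjunct, such a neighbour has $f'$ at no more than one time of each length. So every model has at least $2^{N_d-1}\ge\exp_{d+2}(n)$ worlds.

For a finite model, take the model from (R2) with phase 0, make $g'$ false in it, and let $f$ hold at the root at the times shorter than $N_d$. For each time $u$ of length $N_d-1$, add a world to the 1-class of the root. This world satisfies $g'$ and no $\ell_k$, and has $f'$ exactly at the prefixes of $u$. ∎

## C Finite satisfiability at depth one

The lower bound of Theorem 4 is part of Theorem 1. For the upper bound we use the notation of Appendix A with $d=1$. An address is now $\varepsilon$ or a single agent $j$, and a $j$-type is just a label.

### C.1 Plans

A *state* is a triple $(\sigma,H,O)$. Here $H$ is a label for the address $\sigma$ that satisfies (T1), and $O$ is a set of formulas $\langle q\rangle\psi$ in $H$, called *owed*. We take $O=\emptyset$ if $H=\dagger$. Let $Y$ be the set of states.

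A *move* has a source $(\sigma,H,O)$ and, for each action $a$, a target $(\sigma,H_a,O_a)$ such that $H$ and $H_a$ satisfy (S1). A move is of one of two kinds:

- in an *ordinary* move, put $O^+=O$;
- in a *reset*, we require $O=\emptyset$, and $O^+$ consists of all formulas $\langle q\rangle\psi$ in $H$.

In both cases, every $\langle q\rangle\psi\in O^+$ must be met in $H$, or have $\langle q'\rangle\psi\in O_a$ for some transition $q\xrightarrow{a}q'$. Let $\mu$ be the number of moves. Both $|Y|$ and $\mu$ are at most $2^{\mathrm{poly}}$.

A *profile* is a set of moves of the same kind, exactly one of which has address $\varepsilon$. The labels of its sources must form an $\varepsilon$-type. In this type, the root label comes from the move with address $\varepsilon$, and $\tau_j$ is the set of labels of the sources with address $j$.

A *plan* assigns a profile $P_w$ to each $w\in\Sigma^*$ so that:

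- the set of $a$-targets of $P_w$ is the set of sources of $P_{wa}$;
- the root label of $P_\varepsilon$ contains $\varphi$;
- every infinite branch meets infinitely many reset profiles.

Fix a branch $a_0a_1\cdots$. Let $Y_t$ be the set of sources at time $t$. Let $E_t\subseteq Y_t\times Y_{t+1}$ join the source of each move at time $t$ to its $a_t$-target. Every state of $Y_t$ has an outgoing edge, and every state of $Y_{t+1}$ has an incoming edge.

A *trap* is a sequence of sets $Z_t\subseteq Y_t$ such that all edges from $Z_t$ end in $Z_{t+1}$. It has an *entry* at time $t$ if some edge leads from $Y_t\setminus Z_t$ into $Z_{t+1}$. The branch is *tight* if every trap has finitely many entries; this is the finite capacity condition of [8]. A plan is tight if all its branches are.

**Lemma 14.** *If $\varphi$ has a finite model, there is a tight plan.*

*Proof.* Let $\mathcal M,s\models\varphi$ with $\mathcal M$ finite. Use the finitely many *tokens* $(\varepsilon,s)$ and $(j,t)$ with $t\sim_js$. At $w$, the token $(\sigma,t)$ has the label of $tp_\sigma(t,w)$.

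Make $\varepsilon$ a reset point, with nothing owed. At a reset point $w$, choose a witnessing word and an accepting NFA run for every formula $\langle q\rangle\psi$ in the label of every token. Let $D\ge1$ exceed the lengths of these finitely many words. The next reset points are the words $wu$ with $|u|=D$.

For $0<|u|\le D$, a token owes $\langle q'\rangle\psi$ at $wu$ if one of its chosen runs for $\psi$ has read $u$ and is in state $q'$. Nothing is owed when $|u|=D$.

Let $P_w$ be the set of moves made by tokens at $w$. By Lemma 8, this is a plan. Along a branch, the number of tokens inside a trap never decreases, and it increases at every entry. So the plan is tight. ∎

**Lemma 15.** *Suppose a tight plan is computed by an automaton with $K$ states, and let $B=K2^{|Y|}$. Then $\varphi$ has a model with at most $|Y|\,\mu(2\mu)^B$ worlds.*

*Proof.* Along a finite path, a trap has at most $B$ entries. Otherwise two entry times would have the same automaton state and the same set $Z_t$. Repeating the segment between them would give a branch that is not tight.

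Place $\mu(2\mu)^B$ tokens on each source of $P_\varepsilon$. At $w$, divide the tokens on each state as evenly as possible, by a fixed rule, among the moves of $P_w$ with that source. At $wa$, each token is on the $a$-target of its move.

We claim that every source $y$ of $P_w$ holds at least $\mu$ tokens, by induction on $|w|$. For $t\le|w|$, let $U_t\subseteq Y_t$ be the set of states from which $y$ is reachable along $w$. These sets are nonempty, and their complements form a trap.

At a time without an entry, all tokens in $U_t$ pass to $U_{t+1}$. At any time $t<|w|$, each state of $U_t$ has a move into $U_{t+1}$. If the state holds $k$ tokens, then $k\ge\mu$ by the induction hypothesis, and that move receives at least $\lfloor k/\mu\rfloor\ge k/(2\mu)$ of them. There are at most $B$ entries, so at least $\mu$ tokens reach $y$. This proves the claim.

The state of each token is a regular function of $w$, since an automaton can store the state of the plan and the positions of all tokens.

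The root demands of each token are traced. Indeed, by (P) a demand can step until it is met or reaches a reset. There it belongs to $O^+$, and the moves pass it on as owed. It must be met before the next reset on the branch it follows, since nothing is owed there.

So each token with address $j$ gives a $j$-run. The $\varepsilon$-types of the profiles form an $\varepsilon$-run. Here (S2) holds because the targets of a profile are the sources of the next one, and the root demands are traced as above. Take this run as the root and the runs of the $j$-tokens as its $j$-children. The claim gives (1), so this is a finite quasimodel, and Lemma 7 applies. ∎

### C.2 Recognising tight branches

Guessing a trap and then determinising would cost one exponential too many. The following variant of the tracking lists of [8] avoids this.

**Lemma 16.** *There is a deterministic parity automaton, with $2^{O(|Y|^3)}$ states and $O(|Y|)$ priorities, that reads $E_0E_1\cdots$ and accepts iff the branch is tight.*

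*Proof.* At time $t$, the *record* with start time $s\le t$ assigns to each $y\in Y_t$ its set $A_s(y)$ of ancestors in $Y_s$. It partitions $Y_t$ according to the value of $A_s$. If $s\le s'$, then $A_{s'}(y)$ determines $A_s(y)$, so later records give finer partitions. A record *grows* in a step if some edge leads to a state whose ancestor set is strictly larger than that of the edge's source.

The automaton keeps a list of records, ordered by start time, without storing the times themselves. It begins with the record of time 0. In each step it does the following:

1. It updates all records.
2. It appends the record that starts at the new time.
3. It deletes each record that gives the same partition as its predecessor in the list.

The remaining partitions are strictly increasing in fineness, so the list has length at most $|Y|$. This gives the bound on the number of states.

The priority of a step is the least of the numbers $2l$ for deleted positions $l$, the numbers $2l+1$ for growing positions $l$, and $2|Y|+4$. The automaton accepts if the least priority seen infinitely often is even.

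One record is added per step, so some position is deleted infinitely often. Let $l$ be the least such position; then $l\ge2$. The records at positions below $l$ are eventually permanent. The automaton rejects iff one of them grows infinitely often.

Suppose a permanent record with start time $s$ grows infinitely often. Then the descendants of some state in $Y_s$ form a trap with infinitely many entries, and the branch is not tight.

Otherwise, let $r$ be the start time of the permanent record at position $l-1$. From some time $t_0\ge r$ on, all edges preserve $A_r$. The values of $A_r$ then divide the states into finitely many *lanes*, with no edges between different lanes.

Take any trap, and suppose that it contains a state $y$ at a time $s\ge t_0$. At some later time $t$, a record with start time $s'\ge s$ is deleted from position $l$. At that time the partitions for $r$ and $s'$ are equal, so the partition for $s$ equals them too.

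The state $y$ has a descendant at time $t$, in its own lane. Hence $y$ is an ancestor of every state of that lane at time $t$. From then on the trap contains the whole lane, and there are no more entries into that lane. Each lane therefore receives finitely many entries, and the branch is tight. ∎

### C.3 Proof of Theorem 4

Consider the following game. Builder starts with a profile whose root label contains $\varphi$. Spoiler then picks an action $a$, Builder answers with a profile whose sources are the $a$-targets of the previous one, and so on. Builder loses if she cannot move. She wins an infinite play if it is tight and has infinitely many resets. Her winning strategies are exactly the tight plans.

Take the product with the automaton of Lemma 16. To account for resets, store the least priority seen since the last reset. Output it at each reset, and output a larger odd priority at all other steps. The result is a parity game with $\exp_2(\mathrm{poly})$ positions and $2^{\mathrm{poly}}$ priorities. It can be constructed in time $\exp_2(\mathrm{poly})$, including the checks of (T3), by Section A.4.

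Parity games are positionally determined, and a game with $M$ positions and $k$ priorities can be solved in time $M^{O(k)}$ [16]. So the winner is found in time $\exp_2(\mathrm{poly})$.

If $\varphi$ has a finite model, Builder wins by Lemma 14. If Builder wins, a positional strategy gives a tight plan computed by an automaton with $\exp_2(\mathrm{poly})$ states. Lemma 15 then gives a model with at most $\exp_3(\mathrm{poly})$ worlds. ∎
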